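# Mutual-Information Privacy Costs Only Confidence: Matching Minimax Quantile Bounds for Interactive Statistical Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit minimax-quantile bounds known for interactive statistical decision making (ISDM) with a mutual-information (MI) privacy budget $\varepsilon$ are converses for coordinatewise Gaussian noise. Under that mechanism, estimation is inconsistent and regret is linear. We study the optimum over all mechanisms. We first prove that privacy can be paid for in confidence. For every regular ISDM problem and every loss, the private minimax quantile at confidence exponent $\log(1/\delta)$ is at most the non-private one at exponent $C(\log(1/\delta)+m+m^2/\varepsilon)$, where $m$ is a metric entropy of the model class. We then prove a reverse reduction for estimation and regret on convex Gaussian classes. For passive Gaussian problems, we characterize the private quantile by a Fisher-information problem, up to a non-private estimation error. In mean estimation under an arbitrary norm, privacy adds a term of order $\sqrt{\lambda/(n\varepsilon)}$, where $\lambda$ is the first Dirichlet eigenvalue of the unit ball, and we find its sharp constant. For linear bandits, the private regret quantile is $\sqrt{dT(\log(1/\delta)+d+d^2/\varepsilon)}$ up to logarithms, so the term $m^2/\varepsilon$ is essentially unimprovable.

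## I. Introduction

The minimax quantile is the smallest loss that an algorithm can guarantee with probability $1-\delta$ under every model [2]. Unlike minimax risk, it records what reliability costs. It is defined for every problem in the ISDM framework [3], which covers both passive estimation and sequential decisions.

Privacy is a second cost. Bongole, Zamani, Oechtering and Skoglund [1] studied minimax quantiles when the released output may carry at most $\varepsilon$ nats about the sensitive data. They obtained lower bounds for the mechanism that adds Gaussian noise to every observation. With $T$ observations, this mechanism multiplies the variance by at least $T/(2\varepsilon)$, so nothing can be learned at a fixed budget. They left other mechanisms and matching upper bounds open. The basic question is therefore what MI privacy costs when the mechanism is chosen optimally.

We show that a privacy budget acts as an additional confidence requirement:

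$$
\log\frac1\delta\quad\longrightarrow\quad C\Big(\log\frac1\delta+m+\frac{m^2}{\varepsilon}\Big).
$$

After this substitution, any non-private high-probability guarantee holds privately. The horizon and the loss are unchanged, and the whole action sequence may be published.

### A. Contributions

- In Sections II and III, we review earlier work and define the private minimax quantile over all mechanisms.
- In Section IV, we construct a private online forecaster and derive the reduction above (Theorems 1 and 2).
- In Section V, we develop converses that hold for every mechanism: a private change of measure, a reduction from privacy back to confidence, and a characterization for passive Gaussian problems (Theorems 3–5).
- In Section VI, we obtain matching bounds for mean estimation in every norm and for linear bandits (Theorems 6 and 7).
- In Section VII, we state what remains open.

## II. Related Work

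### A. Minimax quantiles and interactive decision making

Ma, Verchand and Samworth [2] developed minimax-quantile lower bounds for estimation, and [1] extended them to ISDM. The estimation-to-decisions method [4], [5] turns online estimators into decision rules. The algorithms in our reverse reduction are variants of it, and our Lemma 2 is a version of the standard bound for Bayes mixtures used there. Chen and Rakhlin [6] applied this framework to local differential privacy, which constrains each observation separately.

### B. Information constraints and stability

Bounds on the information between a sample and an output have been studied as a privacy notion [7] and as a guarantee against overfitting [8], [9]. Noise can be calibrated to the sampling variability of a statistic [10], [11], and we apply that idea to an online forecast. Maintaining a public hypothesis that is corrected through a private channel is the idea behind private multiplicative weights [12].

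For differentially private estimation, there are reductions between privacy and robustness [13], [14]. Our reductions are analogues for MI privacy, with confidence in place of robustness, and they allow interaction. A quadratic cost in the dimension also appears in replicable mean estimation [15].

### C. Fisher information

Barnes and Özgür [16] bounded Fisher information by mutual information. The first part of Theorem 3 is an interactive form of their inequality. Dirichlet eigenfunctions are known to minimize Fisher information on a bounded set [17], and they have been proposed as privacy noise [18].

### D. Positioning of the present paper

To our knowledge, no earlier result gives MI-private quantile upper bounds for general interactive problems, or matching bounds over all mechanisms for the problems in Section VI.

## III. The ISDM Framework and Private Quantile Criteria

### A. Notation

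We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$ for the squared Hellinger distance and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and $\Lambda=\log(1/\delta)$. Spaces are standard Borel and maps are measurable.

### B. Private minimax quantiles

Let $\mathcal A$ be a finite action set. No bound below depends on its size. A model $M\in\mathcal M$ assigns an observation law $M(a)$ to each action. The sensitive object is the table

$$
S=(S_t(a))_{t\le T,\,a\in\mathcal A},\qquad S_t(a)\sim M(a)\ \text{independently}.
$$

Row $t$ is the record of the $t$-th individual. In round $t$, a procedure chooses $a_t$ using its past observations and internal randomness, and observes $X_t=S_t(a_t)$. After $T$ rounds it makes a decision $\omega$. The released output is $Y=(a_1,\dots,a_T,\omega)$, and the loss $L(M,Y)\ge0$ is arbitrary. Passive problems have one action, and there we write $n$ for $T$.

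**Definition 1 (Private minimax quantile).** A procedure is *$\varepsilon$-private* if $I(S;Y)\le\varepsilon$ under every $M\in\mathcal M$. Set

$$
\mathfrak M(\delta;\varepsilon)=\inf_{\varepsilon\text{-private}}\ \sup_{M\in\mathcal M}\ \inf\{r\ge0:\mathbb P^M(L(M,Y)>r)\le\delta\}.
$$

Let $\mathfrak M(\delta)$ be the same quantity without the privacy constraint. We write $\mathfrak M[u]=\mathfrak M(e^{-u})$, which is nondecreasing in $u$.

*Remark 1.* This is an instance of the general formulation in [1, Sec. V-A], and in passive problems $S$ is the sample, as in [1]. The bandit example of [1] takes $S$ to be the realized rewards instead. With that choice, even a policy that ignores the data and tosses a coin has positive leakage, because the rewards reveal the coin. With the table, such a policy leaks nothing. Our interactive results concern the table.

### C. Regular and Gaussian classes

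**Definition 2 (Regular class).** The class $\mathcal M$ is *regular* if two conditions hold. First, for some $\kappa\ge1$,

$$
\chi^2(M(a)\|M'(a))\le\kappa H^2(M(a),M'(a))\quad\text{for all }M,M',a.
$$

Second, there is a finite set $\mathcal N\subseteq\mathcal M$ such that each $M$ has some $N\in\mathcal N$ with $\max_aH^2(M(a),N(a))\le1/T$. We put

$$
m=\log(eT|\mathcal N|).
$$

The first condition holds with $\kappa=(1+\sqrt V)^2$ when likelihood ratios are at most $V$.

A class is *Gaussian* if $M(a)=\mathsf N(f(a),I_k)$, with $f$ in a set $\mathcal F$ of mean functions. It is *bounded* if $|f(a)|\le1$ for all $f$ and $a$. For means at distance $x$, we have $\chi^2=e^{x^2}-1$ and $H^2=2(1-e^{-x^2/8})$. Bounded Gaussian classes are therefore regular with $\kappa=70$.

The positive constants $c$ and $C$ depend only on $\kappa$ and may change between lines.

## IV. Private Minimax Quantile Upper Bounds in ISDM

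We first publish an accurate forecast of the environment with little leakage. We then run a non-private algorithm against that forecast.

### A. A private forecaster

The *Bayes forecaster* starts from the uniform prior on $\mathcal N$ and updates it with the inputs it receives, ignoring erased inputs. Let $\bar M_t$ be its posterior mixture before round $t$. Given $a_t$, it outputs a model in $\mathcal N$ whose law at $a_t$ is closest to $\bar M_t(a_t)$ in Hellinger distance. Write $h_t(M,M')=H^2(M(a_t),M'(a_t))$.

Our mechanism runs two Bayes forecasters, one *secret* and one *public*. Its parameters are a rate $\rho\asymp\min\{1,\varepsilon/m\}$ and a threshold $B\asymp m/\rho$. In round $t$, it receives $a_t$ and proceeds as follows.

1. Obtain the secret forecast $G_t$ and the public forecast $F_t$.
2. Publish $N_t=F_t$ if $\sum_{s\le t}h_s(F_s,G_s)\le B$. Otherwise publish $N_t=G_t$.
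3. Give the raw observation $X_t$ to the secret forecaster.
4. With probability $\rho$, give the public forecaster a synthetic sample $Z_t\sim G_t(a_t)$. Otherwise $Z_t$ is an erasure.

**Theorem 1 (Private forecasting).** *Let $\mathcal M$ be regular and $\varepsilon>0$. There is a mechanism with the following guarantees, whenever a user chooses the actions from earlier publications and an independent seed $U$. Under every $M\in\mathcal M$:*

*(a) $I(S;U,N_1,\dots,N_T)\le\varepsilon$.*

*(b) For every $u\ge0$, with probability at least $1-e^{-u}$,*

$$
\sum_{t\le T}h_t(N_t,M)\le C\Big(u+m+\frac{m^2}{\varepsilon}\Big).
$$

*Proof sketch.* A sample from the true model would leak nothing. A synthetic sample therefore leaks only the error of the secret forecast, and these errors sum to $O(m)$. The total leakage is $O(\rho m)$, while the public error is typically $O(m/\rho)$. The switch in step 2 is too rare to leak much, and it prevents $u$ from being multiplied by $1/\rho$. The appendix contains this proof and all later ones.

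### B. From confidence to privacy

**Theorem 2 (Main reduction).** *For every regular class, every loss, every $\delta\in(0,1)$ and every $\varepsilon>0$,*

$$
\mathfrak M[\Lambda]\ \le\ \mathfrak M(\delta;\varepsilon)\ \le\ \mathfrak M\Big[C\Big(\Lambda+m+\frac{m^2}{\varepsilon}\Big)\Big].
$$

*Proof sketch.* Answer each query $a_t$ of a non-private algorithm with a fresh sample from $N_t(a_t)$. By Theorem 1(b), this environment is close enough to the true one for a highly reliable algorithm to succeed.

### C. Discussion

Privacy and confidence enter additively. In particular, once $\Lambda\ge m+m^2/\varepsilon$, privacy costs only a constant factor in the confidence exponent.

The theorem also bears on inference after adaptive experiments. By Pinsker's inequality, the law of $(S,Y)$ is within $\sqrt{\varepsilon/2}$ of the product of its marginals in total variation. Hence a test that has level $\alpha$ for every fixed design has level at most $\alpha+\sqrt{\varepsilon/2}$ on the adaptively collected raw data.

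*Remark 2 (Some regularity is necessary).* Let $T=1$, let $M_i$ be uniform on $\{1,2,3\}\setminus\{i\}$, and let the loss be $\mathbf 1\{\omega=i\}$. Releasing the sample never fails, so $\mathfrak M[u]=0$ for all $u$. A procedure with failure probability $\delta$ must release the sample with probability at least $1-4\delta$. Its leakage therefore tends to $\log2$ as $\delta\to0$.

## V. Converse Bounds for Arbitrary Mechanisms

### A. A private change of measure

**Theorem 3 (Private change of measure).** *Consider an $\varepsilon$-private procedure for a Gaussian class.*

*(a) The output $Y$ has a positive density $q_f$ that is smooth in $f$. With $u_t=\mathbb E^f[X_t-f(a_t)\mid Y]$, the derivative of $\log q_f(Y)$ in direction $g$ is $\sum_t\langle g(a_t),u_t\rangle$. For $f\in\mathcal F$,*

$$
\mathbb E^f\sum_t|u_t|^2\le2\varepsilon .
$$

*(b) Suppose that $\mathcal F$ contains the segment from $\bar f$ to $f$. If $E$ is an event determined by $Y$ on which $\sum_t|f(a_t)-\bar f(a_t)|^2\le b$, then*

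$$
\Big|\sqrt{\mathbb P^f(E)}-\sqrt{\mathbb P^{\bar f}(E)}\Big|\le\sqrt{\varepsilon b/2}.
$$

*Proof sketch.* An output that carries little information cannot move the conditional mean of the noise far. Part (b) integrates the resulting bound on the score along the segment.

### B. From privacy to confidence

An *estimation loss* has the form $\operatorname{dist}(\omega,\Psi(f))$, for a metric and a target map $\Psi$. For scalar observations, the *regret* is $\sum_t(v^f-f(a_t))$, where $v^f=\max_af(a)$.

**Theorem 4 (Reverse reduction).** *There are universal constants $c,C$ such that the following holds for every bounded convex Gaussian class, every $\delta\le1/16$ and every $\varepsilon\le c/m$.*

*(a) For every estimation loss, $\mathfrak M[c/\varepsilon]\le6\,\mathfrak M(\delta;\varepsilon)$.*

*(b) For regret, $\mathfrak M[c/\varepsilon]\le C\big(\mathfrak M(\delta;\varepsilon)+\sqrt{T/\varepsilon}\big)\log(eT)$.*

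*Proof sketch.* Simulate the private procedure under the current estimate and use its actions as a design. By Theorem 3, every model that is close to the estimate under this design has nearly the same target or optimal value. An online estimator is close in most rounds with overwhelming probability.

Theorems 2 and 4 together give a two-sided comparison.

**Corollary 1.** *In the setting of Theorem 4(a),*

$$
\tfrac16\,\mathfrak M\big[c(\Lambda+1/\varepsilon)\big]\ \le\ \mathfrak M(\delta;\varepsilon)\ \le\ \mathfrak M\big[C(\Lambda+m^2/\varepsilon)\big].
$$

### C. Passive Gaussian problems

Let $X_1,\dots,X_n\sim\mathsf N(\theta,I_d)$, with $\theta$ in a closed convex set $\Theta$. Assume that $L(\theta,\omega)$ is 1-Lipschitz in $\theta$ for a norm $\|\cdot\|$.

A *smooth rule* is a family of probability densities $\psi_\theta^2$ on decisions, relative to a $\sigma$-finite measure $\nu$, such that $\theta\mapsto\psi_\theta(\omega)$ is $C^1$ on $\mathbb R^d$. Such a rule is given $\theta$ exactly. Its *energy* is

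$$
\sup_{\theta\in\Theta}\ 2\int|\nabla_\theta\psi_\theta|^2\,d\nu ,
$$

which is half the largest trace of its Fisher information. Let $\mathfrak S(\delta;J)$ be the minimax quantile over smooth rules of energy at most $J$.

Let $\hat\theta$ be the Euclidean projection of the sample mean onto $\Theta$, and let $e(\xi)$ be the worst-case $(1-\xi)$-quantile of $\|\hat\theta-\theta\|$.

**Theorem 5 (Fisher-information characterization).** *For all $n$, $\varepsilon>0$ and $0<\xi\le\delta<1$,*

$$
\mathfrak S(\delta;n\varepsilon)\ \le\ \mathfrak M(\delta;\varepsilon)\ \le\ \mathfrak S(\delta-\xi;n\varepsilon)+e(\xi).
$$

*Proof sketch.* The lower bound follows from Theorem 3(a). For the upper bound, apply the rule at $\hat\theta$ and use the Gaussian logarithmic Sobolev inequality. The constants in the two inequalities coincide.

*Remark 3.* The term $e(\xi)$ does not depend on $\varepsilon$ and vanishes as $n\to\infty$. Thus $n\varepsilon$ is the effective sample size in the high-privacy regime.

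## VI. Applications

### A. Gaussian mean estimation in an arbitrary norm

Let $\Theta=\mathbb R^d$ and $L=\|\omega-\theta\|$. The first Dirichlet eigenvalue of the open unit ball $K$ of the norm is

$$
\lambda=\inf\Big\{\int|\nabla\phi|^2:\ \phi\in C_c^\infty(K),\ \int\phi^2=1\Big\}.
$$

**Theorem 6 (Private mean estimation).** *For every norm, all $n,d,\varepsilon$ and every $\delta<1/2$,*

$$
\max\Big\{\mathfrak M(\delta),\ c_\delta\sqrt{\frac{2\lambda}{n\varepsilon}}\Big\}\ \le\ \mathfrak M(\delta;\varepsilon)\ \le\ \mathfrak M(\delta)+\sqrt{\frac{2\lambda}{n\varepsilon}},
$$

*where $c_\delta=\big((1-\delta)^{1/4}-\delta^{1/4}\big)^2$.*

*Proof sketch.* For the upper bound, add noise whose density is the square of a near-optimal $\phi$. For the lower bound, localize an arbitrary smooth rule to a ball around each decision.

*Remark 4.* For $\delta\le1/4$, the bounds match up to a universal constant. Since $c_\delta\to1$, for a fixed norm we have

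$$
\mathfrak M(\delta;\varepsilon)\sim\sqrt{2\lambda/(n\varepsilon)}\qquad\text{as }\delta\to0\text{ and }\varepsilon\Lambda\to0 .
$$

In one dimension this is $\pi/\sqrt{2n\varepsilon}$. For the maximum norm, $\lambda=\pi^2d/4$. For the Euclidean norm, $\lambda\asymp d^2$.

### B. Gaussian linear bandits

Let $\mathcal A$ lie in the Euclidean unit ball of $\mathbb R^d$, let $f(a)=\langle a,\theta\rangle$ with $|\theta|\le1$, and take the regret as the loss. Put

$$
\Gamma=\min\Big\{T,\ \sqrt{dT\big(\Lambda+d+d^2/\varepsilon\big)}\Big\}.
$$

**Theorem 7 (Private linear bandits).** *For every $\mathcal A$, we have $\mathfrak M(\delta;\varepsilon)\le C\,\Gamma\log^{3/2}(eT)$. If $\max_a\langle a,\theta\rangle\ge0.99|\theta|$ for all $\theta$, and $\delta\le1/100$, then $\mathfrak M(\delta;\varepsilon)\ge c\,\Gamma$.*

*Proof sketch.* The upper bound applies Theorem 2 to a standard algorithm. The lower bound applies a van Trees argument [19] to the directions that the released design samples lightly.

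*Remark 5.* Here $m\le2d\log(eT)$. Theorem 7 therefore shows that $m^2/\varepsilon$ in Theorem 2 cannot be reduced by more than a power of $\log T$. The exponent $1/\varepsilon$ in Corollary 1 is also attained, by estimating a single coordinate of a mean vector.

### C. Comparison of the bounds

Put $\Lambda_\delta=\log\frac1{4\delta(1-\delta)}$. For scalar mean estimation with squared error, [1, Thm. 9] implies that coordinatewise Gaussian noise has quantile at least $\Lambda_\delta/(4\varepsilon)$ for every $n$. By Theorem 6, the optimal order is $(\Lambda+1/\varepsilon)/n$.

For two-armed bandits, [1, Thm. 10] implies regret at least $\frac T2\min\{1,\sqrt{\Lambda_\delta/\varepsilon}\}$ under that mechanism. Its noise floor is the same for the table, because each released noisy reward carries the same information. After centering the means, Theorem 7 gives regret $\sqrt{T(\Lambda+1/\varepsilon)}$ up to logarithms. In both examples, the growth of the variance inflation with the sample size comes from the mechanism and is not forced by MI privacy.

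## VII. Conclusion and Future Work

For every regular ISDM problem, an MI budget $\varepsilon$ costs no more than adding $m+m^2/\varepsilon$ to the confidence exponent, up to a constant factor. This is optimal up to logarithms, and a reverse reduction holds for convex Gaussian estimation and regret.

Three questions remain open. We do not determine where a given interactive problem lies between the exponents $1/\varepsilon$ and $m^2/\varepsilon$. Theorem 7 leaves a logarithmic gap. Finally, our general mechanism enumerates a cover, so efficient versions for structured classes would be useful.

## Appendix: Proofs

### Two lemmas

**Lemma 1.** *Let two sequential experiments $\mathbb P$ and $\mathbb Q$ differ only in one variable per round. Let its conditional laws be $P_t$ and $Q_t$, with $\chi_t^2=\chi^2(Q_t\|P_t)<\infty$. If $\sum_t\log(1+\chi_t^2)\le b$ on an event $E$, then $\mathbb Q(E)^2\le e^b\,\mathbb P(E)$.*

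*Proof.* Let $W=d\mathbb Q/d\mathbb P$. Successive conditioning shows that $W^2/\prod_t(1+\chi_t^2)$ has $\mathbb P$-mean one. Hence $\mathbb E_{\mathbb P}[W^2\mathbf 1_E]\le e^b$, and Cauchy–Schwarz gives the claim. ∎

**Lemma 2.** *Let $\mathcal M$ be regular and $\rho\in(0,1]$. Suppose that, given the past and $a_t$, the input of a Bayes forecaster is erased with probability $1-\rho$ and is otherwise drawn from $G_t(a_t)$. Here $G_t\in\mathcal M$ is determined by the past and $a_t$. Let $F_t$ be the forecaster's output. For each $M\in\mathcal M$ and $u\ge0$, with probability at least $1-e^{-u}$,*

$$
\sum_t h_t(\bar M_t,M)+\sum_th_t(F_t,M)\le C\Big(\frac{m+u}{\rho}+\sum_th_t(G_t,M)\Big).
$$

*Proof.* Let $N\in\mathcal N$ approximate $M$ as in Definition 2. Let $R_t$ be the density of $\bar M_t(a_t)$ relative to $N(a_t)$, evaluated at the input, with $R_t=1$ at an erasure. Bayes' rule gives $\prod_tR_t\ge1/|\mathcal N|$.

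Erasures multiply both $\chi^2$ and $H^2$ by $\rho$. Cauchy–Schwarz under the erased version of $N(a_t)$ therefore gives

$$
\mathbb E[R_t^{1/4}\mid\text{past},a_t]\le\big(1+\rho\kappa h_t(G_t,N)\big)^{1/2}\big(1-\tfrac\rho2h_t(\bar M_t,N)\big)^{1/2}.
$$

It follows that

$$
\prod_tR_t^{1/4}\exp\Big(\tfrac\rho4h_t(\bar M_t,N)-\tfrac{\rho\kappa}2h_t(G_t,N)\Big)
$$

has mean at most one. By Markov's inequality, with probability at least $1-e^{-u}$,

$$
\sum_th_t(\bar M_t,N)\le\frac{\log|\mathcal N|+4u}{\rho}+2\kappa\sum_th_t(G_t,N).
$$

The choice of $F_t$ and the triangle inequality give $h_t(F_t,N)\le4h_t(\bar M_t,N)$. Finally, $\sum_th_t(M,N)\le1$. Replacing $N$ by $M$ in any of these sums thus costs at most a factor 2 and an additive 2. ∎

### Proof of Theorem 1

If $\varepsilon<1/T$, publish a fixed model. The leakage is zero, and the error is at most $2T\le2m^2/\varepsilon$. Assume from now on that $\varepsilon\ge1/T$, and use the mechanism of Section IV-A.

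The secret forecaster receives unerased inputs from $M$. By Lemma 2, however the actions are chosen,

$$
\mathbb P^M\Big(\sum_th_t(G_t,M)>C(m+u)\Big)\le e^{-u}.\tag{1}
$$

Integrating this bound gives $\kappa\,\mathbb E\sum_th_t(G_t,M)\le C_1m$. Set

$$
\rho=\min\{1,\varepsilon/(2C_1m)\},\qquad B=C_2m/\rho,
$$

where $C_2$ is chosen below.

*Accuracy.* The rounds in which $F_t$ is published satisfy $\sum h_t(F_t,G_t)\le B$. Hence, on every run,

$$
\sum_th_t(N_t,M)\le2B+2\sum_th_t(G_t,M).
$$

Together with (1), this proves (b).

*Leakage without the switch.* Consider the *unguarded* run, which uses the same table and random seeds but always publishes $F_t$. Let $Z=(Z_1,\dots,Z_T)$ be its synthetic inputs. In this run, $a_t$ and $F_t$ are functions of $(U,Z_{<t})$, and $G_t$ is a function of $(S,U,Z_{<t})$.

Let $Q_{Z|U}$ be the law obtained by drawing each unerased input from $M(a_t)$ instead of $G_t(a_t)$. This law does not involve $S$. Since $U$ is independent of $S$, the chain rule and $\mathrm{KL}\le\chi^2$ give

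$$
I(S;U,Z)\le\mathbb E\,\mathrm{KL}(P_{Z|S,U}\|Q_{Z|U})=\rho\,\mathbb E\sum_t\mathrm{KL}(G_t(a_t)\|M(a_t))\le\rho C_1m\le\frac\varepsilon2 .
$$

*Leakage of the switch.* The two runs agree until the switch. A switch therefore occurs exactly when $\sum_th_t(F_t,G_t)>B$ in the unguarded run. Apply (1) to the secret forecaster and Lemma 2 to the public one, both with $u=8m$. For large enough $C_2$, the switch has probability $p\le2e^{-8m}$.

Let $R$ be a fixed symbol if there is no switch, and let $R=(N_1,\dots,N_T)$ otherwise. The entropy of $R$ is at most

$$
2\sqrt p+pT\log|\mathcal N|\le\frac1{2T}\le\frac\varepsilon2 .
$$

Here we bounded the binary entropy by $2\sqrt p$ and used $m\ge1$ and $T\le e^{m-1}$. The publications are a function of $(U,Z,R)$. Adding the two leakage bounds proves (a). ∎

### Proof of Theorem 2

The left inequality is immediate. For the right one, let $b$ be the bound in Theorem 1(b) with $u=\log(2/\delta)$, and put $\delta'=(\delta/2)^2e^{-\kappa b}$. Then $\log(1/\delta')\le C(\Lambda+m+m^2/\varepsilon)$.

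Fix $r>\mathfrak M(\delta')$ and an algorithm whose loss exceeds $r$ with probability at most $\delta'$ under every model. Run it as the user in Theorem 1, and answer its query $a_t$ with a fresh sample from $N_t(a_t)$. The randomness of the algorithm and of these samples is part of $U$. Thus $Y$ is a function of $(U,N_1,\dots,N_T)$, and the procedure is $\varepsilon$-private.

Fix $M$, and let $\mathbb Q$ be the law of this run. Let $\mathbb P$ be the law when the answers are drawn from $M(a_t)$, with everything else unchanged. Under $\mathbb P$, the algorithm faces the true model, so $\mathbb P(L>r)\le\delta'$. Lemma 1 and regularity give

$$
\mathbb Q\Big(L>r,\ \sum_th_t(N_t,M)\le b\Big)\le\sqrt{e^{\kappa b}\delta'}=\frac\delta2 .
$$

By Theorem 1(b), the sum exceeds $b$ with probability at most $\delta/2$. Hence $\mathbb Q(L>r)\le\delta$. ∎

### Proof of Theorem 3

The procedure can be run on a Gaussian table with any mean function. Relative to the law of $Y$ at $f=0$, its output has density

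$$
q_f(y)=\mathbb E^0\Big[\exp\sum_t\Big(\langle f(a_t),X_t\rangle-\tfrac12|f(a_t)|^2\Big)\ \Big|\ Y=y\Big].
$$

The actions are determined by $y$. For almost every $y$, this is a smooth factor times a Laplace transform that is finite everywhere. So $q_f(y)$ is positive and smooth in $f$, and differentiation gives the stated score.

Any law $P$ with mean $\mu$ satisfies $\mathrm{KL}(P\|\mathsf N(0,I))\ge|\mu|^2/2$, by the Donsker–Varadhan inequality with a linear test function. Given $Y$, the vectors $u_t$ are distinct blocks of the conditional mean of the centered table. Therefore

$$
\sum_t|u_t|^2\le2\,\mathrm{KL}(P_{S|Y}\|P_S).
$$

Taking expectations proves (a).

For (b), put $g=f-\bar f$ and $\varphi(s)=\mathbb P^{\bar f+sg}(E)$. This function is either positive or identically zero. By (a) and Cauchy–Schwarz,

$$
|\varphi'(s)|=\Big|\mathbb E\Big[\mathbf 1_E\sum_t\langle g(a_t),u_t\rangle\Big]\Big|\le\sqrt{2\varepsilon b\,\varphi(s)} .
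$$

Hence $|(\sqrt\varphi)'|\le\sqrt{\varepsilon b/2}$ on $[0,1]$, and (b) follows. ∎

### Proof of Theorem 4

Fix $r>\mathfrak M(\delta;\varepsilon)$ and a private procedure with $\mathbb P^f(L>r)\le1/16$ for all $f\in\mathcal F$. For an action distribution $p$, write $f(p)=\mathbb E_{a\sim p}f(a)$ and $\|g\|_p^2=\mathbb E_{a\sim p}|g(a)|^2$. We may assume $c\le1$, so that $\varepsilon\le1$.

Since $\sqrt{7/8}-\sqrt{0.4}>1/4$, Theorem 3(b) with $b=0.8/\varepsilon$ gives

$$
\mathbb P^{\bar f}(E)\ge7/8\ \Longrightarrow\ \mathbb P^f(E)>1/16.\tag{2}
$$

This also applies to the procedure stopped after $j\le T$ rounds, which remains private by data processing.

Both non-private algorithms below run the Bayes forecaster on the raw data. Its posterior mean $\bar f_t$ lies in $\mathcal F$ by convexity. They then draw $a_t$ from a distribution $p_t$ determined by the past. Let $f^\star$ be the true mean function.

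The second moment of an observation in any unit direction is at most 2. Cauchy–Schwarz therefore gives

$$
W_t:=|\bar f_t(a_t)-f^\star(a_t)|^2\le8h_t(\bar M_t,M).
$$

Also $W_t\le4$, so $\mathbb E[e^{-W_t/4}\mid\text{past}]\le\exp(-\|\bar f_t-f^\star\|_{p_t}^2/8)$. By Markov's inequality,

$$
\sum_t\|\bar f_t-f^\star\|_{p_t}^2\le2\sum_tW_t+8u
$$

with probability at least $1-e^{-u}$. Apply this and Lemma 2 with $u=c/\varepsilon+2$, and use $1\le m\le c/\varepsilon$. For small enough $c$, with probability at least $1-\frac12e^{-c/\varepsilon}$,

$$
\sum_t\|\bar f_t-f^\star\|_{p_t}^2\le\frac1{40\varepsilon}.\tag{3}
$$

**Part (a).** Let $p(\bar f)$ be the expected empirical action distribution of the private procedure under $\bar f$. We claim that

$$
\|f-\bar f\|^2_{p(\bar f)}\le\frac1{20\varepsilon T}\ \Longrightarrow\ \operatorname{dist}(\Psi(f),\Psi(\bar f))\le2r .
$$

Let $E$ be the event that $\operatorname{dist}(\omega,\Psi(\bar f))\le r$ and $\sum_t|f(a_t)-\bar f(a_t)|^2\le0.8/\varepsilon$. By Markov's inequality, $\mathbb P^{\bar f}(E)\ge7/8$. By (2), some outcome in $E$ also has loss at most $r$ under $f$. This proves the claim.

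Use $p_t=p(\bar f_t)$. On (3), more than half of the points $\Psi(\bar f_t)$ lie within $2r$ of $\Psi(f^\star)$. Output one of the points that lies within $4r$ of more than half of them. Such a point exists, and it is within $6r$ of $\Psi(f^\star)$.

**Part (b).** For $j\le T$, let $\hat p$ be the empirical distribution of the private procedure's first $j$ actions. Let $E_0$ be the event that their regret under $\bar f$ is at most $r$. Put

$$
p^j(\bar f)=\mathbb E^{\bar f}[\hat p\mid E_0],\qquad\Delta_j=\frac rj+\frac1{\sqrt{\varepsilon j}} .
$$

Then $v^{\bar f}-\bar f(p^j(\bar f))\le r/j$. Moreover,

$$
\|f-\bar f\|^2_{p^j(\bar f)}\le\frac1{20\varepsilon j}\ \Longrightarrow\ v^f\le v^{\bar f}+\Delta_j.\tag{4}
$$

Indeed, the event $E=E_0\cap\{j\|f-\bar f\|_{\hat p}^2\le0.8/\varepsilon\}$ has probability at least $(15/16)^2>7/8$ under $\bar f$. By (2), some outcome in $E$ has regret at most $r$ under $f$. For that outcome, $v^f\le f(\hat p)+r/j\le v^{\bar f}+\Delta_j$.

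The non-private algorithm computes

$$
U_t=\sup\Big\{v^f:\ f\in\mathcal F,\ \sum_{s<t}\|f-\bar f_s\|_{p_s}^2\le\frac1{40\varepsilon}\Big\},\qquad\gamma_t=U_t-v^{\bar f_t}.
$$

It lets $j_t$ be the smallest $j\le T$ with $\Delta_j\le\gamma_t/2$, or $T$ if there is none. It then uses $p_t=p^{j_t}(\bar f_t)$.

Work on the event (3), where $U_t\ge v^\star:=v^{f^\star}$. Put $R=r+\sqrt{T/\varepsilon}$, so that $j\Delta_j\le R$ for all $j\le T$. We have

$$
v^\star-f^\star(p_t)\le w_t+\|f^\star-\bar f_t\|_{p_t},\qquad w_t:=v^\star-v^{\bar f_t}+r/j_t .
$$

The norms sum to at most $R$ by (3). If no $j$ qualifies in round $t$, then $w_t\le3\Delta_T\le3R/T$.

It remains to bound $w_t$ over the rounds in which some $j$ qualifies and $w_t>0$. In these rounds,

$$
w_t\le\tfrac32\gamma_t,\qquad0\le U_t-v^\star<\tfrac32\gamma_t,\qquad\frac2{\sqrt T}\le\gamma_t\le2,\qquad\gamma_t\le\frac{4R}{j_t}.
$$

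The last inequality follows from the minimality of $j_t$ and $\Delta_{j-1}\le2\Delta_j$, or from $R\ge1$ when $j_t=1$.

Group these rounds by the dyadic interval $(\gamma,2\gamma]$ containing $\gamma_t$. Subdivide each group according to which of 12 intervals of length $\gamma/4$ contains $U_t-v^\star$. There are $O(\log(eT))$ groups.

Fix a group with last round $t'$. Choose $f$ feasible in the definition of $U_{t'}$ with $v^f>U_{t'}-\gamma/4$. For each earlier round $t$ of the group,

$$
v^f>U_t-\gamma/2\ge v^{\bar f_t}+\Delta_{j_t}.
$$

By (4), $\|f-\bar f_t\|_{p_t}^2>1/(20\varepsilon j_t)$. Feasibility of $f$ then gives $\sum1/j_t\le1/2$ over the earlier rounds, and hence $\sum1/j_t\le3/2$ over the whole group. Since $w_t\le6R/j_t$, the group contributes at most $9R$.

Thus $\sum_t(v^\star-f^\star(p_t))\le CR\log(eT)$. By the Azuma–Hoeffding inequality, the regret exceeds this sum by at most $C\sqrt{T/\varepsilon}$, except with probability $\frac12e^{-c/\varepsilon}$. ∎

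### Proof of Theorem 5

An $\varepsilon$-private procedure defines the smooth rule $\psi_\theta=\sqrt{q_\theta}$, which has the same loss distribution. By Theorem 3(a),

$$
2\int|\nabla\psi_\theta|^2d\nu=\tfrac12\,\mathbb E\Big|\sum_tu_t\Big|^2\le\frac n2\,\mathbb E\sum_t|u_t|^2\le n\varepsilon .
$$

This proves the lower bound.

Conversely, take a smooth rule of energy at most $n\varepsilon$ and release $\omega\sim\psi_{\hat\theta}^2\,d\nu$. The Gaussian logarithmic Sobolev inequality [20] states that, for $\bar X\sim\mathsf N(\theta,I/n)$ and locally Lipschitz, square-integrable $g$,

$$
\mathbb E\Big[g(\bar X)^2\log\frac{g(\bar X)^2}{\mathbb Eg(\bar X)^2}\Big]\le\frac2n\,\mathbb E|\nabla g(\bar X)|^2 .
$$

Apply it to $g(\bar X)=\psi_{\hat\theta}(\omega)$ and integrate over $\nu$. The left side becomes $I(S;\omega)$. Projection onto a convex set is 1-Lipschitz, so the right side becomes at most $\varepsilon$.

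Finally, $L(\theta,\omega)\le L(\hat\theta,\omega)+\|\hat\theta-\theta\|$. Conditionally on $\hat\theta\in\Theta$, the rule's guarantee bounds the first term. A union bound finishes the proof. ∎

### Proof of Theorem 6

For every $r$, the sample mean is minimax for the loss $\mathbf 1\{\|\omega-\theta\|>r\}$ [21, Prop. 8.6]. Hence $e(\delta)=\mathfrak M(\delta)$.

The rule $\psi_\theta(\omega)=r^{-d/2}\phi((\omega-\theta)/r)$ always has loss at most $r$. Its energy is $2r^{-2}\int|\nabla\phi|^2$. Thus $\mathfrak S(0;J)\le\sqrt{2\lambda/J}$, and Theorem 5 with $\xi=\delta$ gives the upper bound.

For the lower bound, we use the standard localization argument of spectral theory. Take a smooth rule of energy at most $J$ whose loss exceeds $r>0$ with probability at most $\delta$. Let $\sigma=\max_{|x|=1}\|x\|$. The set $K$ lies in a slab of half-width $1/\sigma$, so $\lambda\ge\pi^2\sigma^2/4\ge\sigma^2$.

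For $R>r$, let $\zeta(x)$ equal one when $\|x\|\le r$, equal zero when $\|x\|\ge R$, and be linear in $\|x\|$ in between. Almost everywhere,

$$
|\nabla\zeta(x)|\le\frac{\sqrt\lambda}{R-r}\,\mathbf 1\{\|x\|>r\}.
$$

Take $w\in C_c^\infty(\mathbb R^d)$ with $\int w^2=1$, and define

$$
g(\theta,\omega)=w(\theta)\,\zeta(\theta-\omega)\,\psi_\theta(\omega).
$$

For each $\omega$, this is a Lipschitz function of $\theta$ that vanishes outside $\omega+RK$. In $L^2(d\theta\,d\nu)$, it therefore satisfies

$$
\|\nabla_\theta g\|_2\ge\frac{\sqrt\lambda}R\|g\|_2\ge\frac{\sqrt{\lambda(1-\delta)}}R .
$$

On the other hand, the product rule gives

$$
\|\nabla_\theta g\|_2\le\|\nabla w\|_2+\frac{\sqrt{\lambda\delta}}{R-r}+\sqrt{J/2}.
$$

Dilating $w$ makes the first term arbitrarily small. Put $\alpha=(1-\delta)^{1/4}$ and $\beta=\delta^{1/4}$, and choose $R=r\alpha/(\alpha-\beta)$. The two bounds give $r\ge(\alpha-\beta)^2\sqrt{2\lambda/J}$. Theorem 5 with $J=n\varepsilon$ completes the proof. ∎

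### Proof of Theorem 7

*Upper bound.* For actions and parameters in the unit ball and 1-sub-Gaussian noise, [22, Thm. 3] gives

$$
\mathfrak M[u]\le C\sqrt{dT\log(eT)\,\big(u+d\log(eT)\big)} .
$$

A Euclidean $2/\sqrt T$-net of the parameter ball shows that $m\le2d\log(eT)$. Apply Theorem 2, and use that the regret is at most $2T$.

*Lower bound: dimension and privacy.* Fix a smooth symmetric density on a bounded interval $[-A,A]$ with variance 1, Fisher information at most $1.01$, and first absolute moment at least $0.79$. A smoothly truncated and rescaled Gaussian has these properties. Let $\mu$ be the prior whose coordinates are independent with this density, scaled by

$$
s=\min\Big\{\frac1{A\sqrt d},\ 0.005\sqrt{\frac d\beta}\Big\},\qquad\text{where }\beta=200\,T\min\{1,\varepsilon/d\}.
$$

This prior is supported in the unit ball.

Let $V=\sum_ta_ta_t^\top$, and let $P$ project onto its eigenspaces with eigenvalue at most $100T/d$. The matrix $P$ is a function of $Y$. Since $\operatorname{tr}V\le T$, we have $\operatorname{tr}P\ge0.99d$.

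The score is $g=\nabla_\theta\log q_\theta(Y)=\sum_ta_tu_t$. It satisfies $|Pg|^2\le(100T/d)\sum_tu_t^2$. It is also a conditional expectation of the martingale $\sum_ta_t(X_t-\langle a_t,\theta\rangle)$, so $\mathbb E|g|^2\le T$. With Theorem 3(a), these two facts give $\mathbb E|Pg|^2\le\beta$.

Let $\tilde\theta=\mathbb E[\theta\mid Y]$. Integrating by parts in $\theta$ for each fixed output yields

$$
0.99d\le\mathbb E\operatorname{tr}P=\mathbb E\big\langle\tilde\theta-\theta,\ P(g+\nabla\log\mu(\theta))\big\rangle\le\sqrt{\mathbb E|\tilde\theta-\theta|^2}\,\Big(\sqrt\beta+\frac{\sqrt{1.01d}}s\Big).
$$

The last factor is at most $1.01\sqrt d/s$. Hence $\mathbb E|\tilde\theta-\theta|^2\ge0.96s^2d$. Since $\mathbb E|\theta|^2=s^2d$, it follows that $\mathbb E|\tilde\theta|^2\le0.04s^2d$.

The average action $\bar a$ is a function of $Y$, so

$$
\mathbb E\langle\bar a,\theta\rangle=\mathbb E\langle\bar a,\tilde\theta\rangle\le0.2s\sqrt d .
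$$

Also $\mathbb E|\theta|\ge d^{-1/2}\sum_i\mathbb E|\theta_i|\ge0.79s\sqrt d$. Thus $\mathbb EL\ge Ts\sqrt d/2$. Since $L\le2T|\theta|$, we have $\mathbb EL^2\le4T^2s^2d$. The Paley–Zygmund inequality gives

$$
\mathbb P\big(L>Ts\sqrt d/4\big)\ge1/64>\delta .
$$

Some $\theta$ satisfies the same inequality. Therefore

$$
\mathfrak M(\delta;\varepsilon)\ge c\min\Big\{T,\ \sqrt{dT(d+d^2/\varepsilon)}\Big\}.\tag{5}
$$

*Lower bound: confidence.* If $\Lambda<4\log(2d)$, then $\Lambda<4d$ and (5) suffices. Otherwise, run the procedure at $\theta=0$. Every outcome has a coordinate $i$ with $V_{ii}\le T/d$ and a sign $\eta$ with $\eta\bar a_i\le0$. For some fixed pair $(i,\eta)$, this event $E$ has probability at least $1/(2d)$.

Take $\theta=\eta\gamma e_i$ with $\gamma^2=\min\{1,d\Lambda/(4T)\}$. On $E$, the regret under $\theta$ is at least $0.99\gamma T$. Lemma 1 gives

$$
\mathbb P^\theta(E)\ge(2d)^{-2}e^{-\gamma^2T/d}\ge e^{-3\Lambda/4}>\delta .
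$$

Hence $\mathfrak M(\delta;\varepsilon)\ge c\min\{T,\sqrt{dT\Lambda}\}$. Combining this with (5) proves the theorem. ∎
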